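# A Sparsification Dichotomy for $k$-Local Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Brakensiek, Kothari, and Putterman [2026] showed that Quantum Cut Hamiltonians have small spectral sparsifiers. We determine, for every locality $k$ and every local dimension, which fixed positive semidefinite interactions admit polynomial savings. Each non-scalar interaction $M$ has an integer exponent $s(M)\in\{1,\dots,k\}$, which is computable when $M$ has algebraic entries. For every small fixed $\varepsilon$, the smallest $\varepsilon$-sparsifier of the complete $k$-partite Hamiltonian has $n^{s(M)}$ terms, up to a factor $O(\log n)$, and uniform sampling achieves this.

The same exponent gives a worst-case dichotomy. If $s(M)=k$, some instances need $\Omega(n^k)$ terms. Otherwise, every weighted instance has an $\varepsilon$-sparsifier with $O_{M,\varepsilon}(n^{k-\delta})$ terms, where $\delta=\delta(M,\varepsilon)>0$. For qubits, $\delta$ depends only on $k$, and $s(M)=k$ exactly when $M$ is a tensor product of $k-1$ rank-one projectors and one non-scalar matrix. The proof combines the quantum de Finetti theorem with a concentration bound for operator-valued random matrices that avoids the usual loss of a factor $n$.

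## 1 Introduction

A dense graph can be replaced by a sparse reweighted subgraph with almost the same cuts [BK96]. The corresponding question for local Hamiltonians has no uniform answer. Aharonov and Zhou [AZ19] found interactions for which essentially no term can be removed. Basu, Brakensiek, and Putterman [BBP26] found several families for which most terms can. Basu, Brakensiek, Kothari, and Putterman [BBKP26] then proved that every Quantum Cut Hamiltonian can be reduced to $\widetilde O(n/\varepsilon^2)$ terms.

We consider arbitrary interactions. Let $V=\mathbb C^d$ and $k\ge2$. An *interaction* is a positive semidefinite (PSD) operator $M$ on $V^{\otimes k}$. For an ordered tuple $f$ of $k$ distinct sites, called a *term*, let $h_f$ be $M$ acting on those sites. An *instance* assigns weights $w_f\ge0$ to the terms, and its Hamiltonian is $H_w=\sum_f w_fh_f$.

**Definition 1.1.** For $\varepsilon\in(0,1)$, an *$\varepsilon$-sparsifier* of $w$ is an instance $\widetilde w$ with $\operatorname{supp}\widetilde w\subseteq\operatorname{supp}w$ and
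$$(1-\varepsilon)H_w\preceq H_{\widetilde w}\preceq(1+\varepsilon)H_w .$$

A sparsifier has the same kernel as $H_w$, and it preserves every eigenvalue up to a factor $1\pm\varepsilon$. Since an instance on $n$ sites has at most $n^k$ terms, the first classification problem is the following.

> *For which interactions do far fewer than $n^k$ terms always suffice?*

### 1.1 Our Results

For qubits the answer is an explicit list. Call $M$ *exceptional* if, after reordering its qubits,
$$M=P_1\otimes\cdots\otimes P_{k-1}\otimes M_k,$$
where the $P_i$ are rank-one projectors and $M_k$ is not a multiple of the identity.

**Theorem 1.2 (Qubits).** *Let $M$ be an interaction on $k$ qubits.*

1. *If $M$ is exceptional, then for some $\varepsilon_0>0$ there are unweighted $n$-qubit instances whose $\varepsilon_0$-sparsifiers all have $\Omega(n^k)$ terms.*
2. *Otherwise, every weighted $n$-qubit instance has an $\varepsilon$-sparsifier with $O_M(n^{k-\delta_k}/\varepsilon^2)$ terms, where $\delta_k=3^{-k}/17$.*

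Exceptional interactions are diagonal in a product basis. So on qubits, every interaction that rules out polynomial savings is classical.

Theorem 1.2 comes from an invariant that exists in every local dimension. The *complete $k$-partite instance* has $k$ parts of $n$ sites each, and gives weight $1$ to every term whose $i$th site lies in the $i$th part. A *random term* is a uniformly random one of these $n^k$ terms. If $M$ is scalar then one term always suffices, so we exclude that case from now on.

**Theorem 1.3 (The sparsification exponent).** *For every non-scalar interaction $M$ there are an integer $s=s(M)\in\{1,\dots,k\}$ and a number $\varepsilon_0>0$ with the following properties.*

1. *For every $\varepsilon$ there is $C=C(M,\varepsilon)$ such that, if $n\ge C$ and $m\ge Cn^s\log n$, then $m$ independent random terms of weight $n^k/m$ form an $\varepsilon$-sparsifier of the complete $k$-partite instance with probability at least $1-1/n$.*
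2. *Every $\varepsilon_0$-sparsifier of that instance has at least $2^{-k}n^s$ terms.*
3. *Fix $\varepsilon\le\varepsilon_0$. With high probability, the smallest $\varepsilon$-sparsifier of a sum of $m$ independent random terms has size between $\Omega(\min\{m/\log n,\,n^s\})$ and $\min\{m,\,O(n^s\log n)\}$.*
4. *If $M$ has algebraic entries, then $s(M)$ is computable from $M$.*

**Theorem 1.4 (Worst-case dichotomy).** *If $s(M)=k$, some unweighted instances on $n$ sites need $\Omega(n^k)$ terms in any $\varepsilon_0$-sparsifier. If $s(M)<k$, then for every $\varepsilon$ there is $\delta=\delta(M,\varepsilon)>0$ such that every weighted instance on $n$ sites has an $\varepsilon$-sparsifier with $O_{M,\varepsilon}(n^{k-\delta})$ terms.*

For fixed $M$ and $\varepsilon$, all these sparsifiers are found by a classical randomized algorithm in polynomial time. The exponent in Theorem 1.3 is exact, but we do not claim that the worst-case savings $\delta$ are optimal. For example, Quantum Cut has $s=1$, and we recover the near-linear bound of [BBKP26] only on complete and random bipartite graphs.

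### 1.2 Challenges in Proving Theorems 1.2–1.4

Matrix Chernoff bounds lose the logarithm of the dimension, which here is $\Theta(n)$. If the leverage scores of the terms sum to $n^t$, they give sparsifiers of size $n^{t+1}$. This says nothing when $t=k-1$.

Sometimes the loss is unavoidable. The interactions $|1\rangle\langle1|\otimes I$ and $|1\rangle\langle1|\otimes\operatorname{diag}(1,2)$ are within a factor $2$ of each other, yet they need $n$ and $n^2$ terms respectively [BGP25]. Thus neither the kernel nor the order of magnitude of the leverage scores determines the answer.

For Quantum Cut, [BBKP26] removes the loss using invariant subspaces and the Alon–Kozma inequality [AK20], which rests on the octopus inequality [CLR10]. Both tools come from the symmetric group, and neither is available for a general interaction.

### 1.3 Our Techniques

**Factoring through small faces.** We define $s(M)$ as the largest order of two kinds of obstruction. When the first kind is absent in order $j+1$, linear algebra on a bounded set of auxiliary sites gives
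$$h_f^{1/2}=\sum_{\tau\subseteq f,\ |\tau|\le j}B_{\tau,f}\Phi_\tau ,$$
where $\Phi_\tau$ depends on $f$ only through $\tau$. The sampling error then becomes a block matrix indexed by the sets $\tau$. It has polynomially many blocks, each of exponential size.

**The off-diagonal blocks.** We compare the $2n$th trace moment of this block matrix with that of a scalar matrix. At that moment, the exponential dimension costs only a constant factor in the norm. It remains to bound the scalar matrix with failure probability $e^{-\Omega(n)}$, which Talagrand's inequality does.

**The diagonal blocks.** Only the diagonal blocks with $|\tau|=j$ escape this argument. We group their terms into sunflowers. The de Finetti theorem shows that either the second kind of obstruction is present, or each sunflower contributes a small operator plus off-diagonal blocks.

**Arbitrary instances.** We fractionally cover all but $n^{k-\delta}$ terms by complete $k$-partite boxes of bounded size. These boxes supply the auxiliary sites.

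### 1.4 Related Work

**Hamiltonians.** The paper [BBP26] sparsifies Pauli interactions, random interactions of high rank, and interactions of nullity at most one. It proves the $\Omega(n^k)$ lower bound for products of rank-one matrices and classifies the non-redundancy of two-qubit interactions. Kothari [Kot26] proves a sampling theorem for Kikuchi graphs of random hypergraphs. The concluding section of [BBKP26] asks about broader families, and suggests that extending its ideas to $k\ge3$ will require a hypergraph octopus inequality. Our proofs use no such inequality.

**Classical constraints.** Theorem 1.3 is the quantum counterpart of the classification of random $k$-partite valued CSPs by Brakensiek, Guruswami, and Putterman [BGP25], which concerns diagonal $M$. Our obstructions are modeled on their AND restrictions and imbalanced ANDs. Their upper bounds count assignments, and so do not apply to entangled states. Carbonnel [Car22] used complete $k$-partite subhypergraphs to prove an $n^k$ versus $n^{k-\delta}$ dichotomy for classical non-redundancy, which governs unweighted CSP sparsification [BG25]. The use of boxes in Section 7 follows that idea.

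**Random matrices.** Comparing trace moments is a standard method; see, for example, [BvH16]. Treating the largest coefficients of a Rademacher sum separately is also standard [DM93].

### 1.5 Outline

Section 2 fixes notation. Section 3 defines $s(M)$ and proves the lower bounds. Sections 4 and 5 develop the local structure and the concentration bound, and Section 6 combines them. Section 7 treats arbitrary weighted instances, Section 8 treats qubits, and Section 9 computes $s(M)$.

## 2 Preliminaries

Unless stated otherwise, the sites are $[k]\times[n]$ and the terms are the tuples $f\in[n]^k$. We identify $f$ with the set $\{(i,f_i):i\in[k]\}$. A *face* is a subset of a term, and its *type* is the set of parts it meets. The face of $f$ of type $T$ is denoted $f_T$.

States may be mixed and need not be normalized. We write $h(\varrho)=\operatorname{tr}(h\varrho)$ and $h(\psi)=\langle\psi,h\psi\rangle$. Tracing out sites does not change the energies of terms on the remaining sites. The notation $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$.

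**Fact 2.1.** *If linear maps on a finite-dimensional space satisfy $\bigcap_i\ker A_i\subseteq\ker A$, then $A=\sum_iB_iA_i$ for some linear maps $B_i$.*

**Fact 2.2 (Matrix Bernstein [Tro15]).** *Let $X_a$ be independent mean-zero $n_1\times n_2$ matrices of norm at most $2$. Let $v$ bound both $\|\sum_a\mathbb EX_aX_a^*\|$ and $\|\sum_a\mathbb EX_a^*X_a\|$. Then $\Pr[\|\sum_aX_a\|\ge t]\le(n_1+n_2)e^{-t^2/(2v+2t)}$.*

**Fact 2.3 (Talagrand [Tal95]).** *Let $\mathcal A\subseteq\{\pm1\}^m$ have measure at least $1/2$. With probability at least $1-2e^{-t^2/4}$, a uniform $\zeta\in\{\pm1\}^m$ has this property: for every $\alpha\in\mathbb R_{\ge0}^m$, some $\zeta'\in\mathcal A$ satisfies $\sum_{a:\zeta_a\ne\zeta'_a}\alpha_a\le t\|\alpha\|_2$.*

**Fact 2.4 (De Finetti with a side system [FLV88]).** *Let $W$ and $E$ be finite-dimensional. Suppose density matrices $\varrho_p$ on $W\otimes E^{\otimes p}$, for $p\ge1$, are consistent under partial trace and invariant under permutations of the copies of $E$. Then there is a probability measure $\mu$ on pairs of density matrices such that $\varrho_p=\int\chi\otimes\kappa^{\otimes p}\,d\mu(\chi,\kappa)$ for all $p$.*

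## 3 Two Obstructions to Sparsification

**Definition 3.1.** Let $1\le j\le k$.

- $M$ has a *spike of order $j$* if, for every $n$ and every term $e$, some state $\varrho$ has $h_e(\varrho)>0$ and $h_f(\varrho)=0$ whenever $|f\cap e|<j$.
- $M$ has a *dial of order $j$* if there are a type $T$ of size $j-1$, a part $i\notin T$, and numbers $\alpha_1>\alpha_0\ge0$ as follows. For every $n$, every face $\sigma$ of type $T$, and every $Z\subseteq[n]$, some state $\varrho$ satisfies
$$h_f(\varrho)=\begin{cases}0&\sigma\not\subseteq f,\\ \alpha_1&\sigma\subseteq f,\ f_i\in Z,\\ \alpha_0&\sigma\subseteq f,\ f_i\notin Z.\end{cases}$$

The exponent $s(M)$ is the largest order of a spike or a dial.

We will use the following observation twice. Pure product states span the Hermitian operators on a tensor product. Hence a non-scalar Hermitian operator has different expectations on two unit product vectors. Changing one factor at a time, we may take these vectors to differ in one factor only. Applied to $M$, this gives a dial of order $1$, so $s(M)\ge1$.

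**Lemma 3.2.** *There is $\varepsilon_0>0$, depending only on $M$, with the following property. Let $F$ be a multiset of terms in which each face of size $s=s(M)$ lies in at most $\Delta$ members. Then every $\varepsilon_0$-sparsifier of $\sum_{f\in F}h_f$ has at least $|F|/(2^k\Delta)$ terms.*

*Proof.* Suppose there is a spike of order $s$. Each $e\in F$ must share $s$ sites with a retained term, since otherwise the spike at $e$ has zero energy in the sparsifier. One retained term serves at most $\binom ks\Delta$ members of $F$.

Suppose instead that there is a dial of order $s$. Choose $\varepsilon_0$ with $\frac{1-\varepsilon_0}{1+\varepsilon_0}>\frac{\alpha_0+\alpha_1}{2\alpha_1}$. For a face $\sigma$ of type $T$, let $F_\sigma$ consist of the members of $F$ containing $\sigma$. Let $Z_\sigma$ be the set of values $f_i$ over retained terms $f\supseteq\sigma$.

The dial states for $Z_\sigma$ and for $[n]$ have equal energy in the sparsifier. If fewer than half of the members of $F_\sigma$ had $f_i\in Z_\sigma$, the ratio of their true energies would be at most $\frac{\alpha_0+\alpha_1}{2\alpha_1}$, which is impossible. So $|F_\sigma|\le2\Delta|Z_\sigma|$. Summing over $\sigma$ finishes the proof. ∎

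**Remark 3.3.** Definition 3.1 must allow entangled states. On $k\ge4$ qubits, let $P^-$ be the singlet projector and take
$$M=(P^-+|11\rangle\langle11|)\otimes I^{\otimes(k-2)}+|1\rangle\langle1|\otimes I\otimes|1\rangle\langle1|^{\otimes(k-2)} .$$
Put the first two parts in the uniform superposition of strings of weight one. In the other parts, put $1$ exactly on the sites of $e$. This is a spike of order $k-2$. In contrast, a product state with zero energy on all $f$ with $|f\cap e|\le1$ must equal $|0\rangle$ throughout the first two parts, when $n\ge2$. It then has zero energy on $e$ as well.

## 4 Local Structure in the Absence of Obstructions

Throughout this section, $1\le j\le k-1$ and $M$ has no spike of order $j+1$.

### 4.1 Factoring a Term

By assumption, there is $N_0\ge1$ such that, for a term $f$ in a system with $N_0+1$ sites per part,
$$\bigcap_{g:\ |g\cap f|\le j}\ker h_g\subseteq\ker h_f. \tag{1}$$

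A *reservoir* $R$ is an ordered list of $N>N_0$ disjoint terms, called its *columns*. Let $R^0$ consist of its first $N_0$ columns. We also regard $R$ and $R^0$ as sets of sites. For a face $\tau$ disjoint from $R$ (for $\Phi_\tau$, disjointness from $R^0$ suffices), define
$$G_\tau=\sum_{g:\ \tau\subseteq g\subseteq\tau\cup R}h_g,\qquad \Phi_\tau=\Big(\sum_{g:\ \tau\subseteq g\subseteq\tau\cup R^0}h_g\Big)^{1/2}.$$
Then $\Phi_\tau^2\preceq G_\tau$. By (1) and Fact 2.1, every term $f$ disjoint from $R^0$ satisfies
$$h_f^{1/2}=\sum_{\tau\subseteq f,\ |\tau|\le j}B_{\tau,f}\Phi_\tau,\qquad\text{so}\qquad h_f=\sum_{\tau,\tau'}\Phi_\tau B_{\tau,f}^*B_{\tau',f}\Phi_{\tau'}. \tag{2}$$
The operators $B_{\tau,f}$ act on $f\cup R^0$. We choose them once and transport them by relabeling sites, and we do the same for all local operators below. For $\sigma\subseteq f$ of size $j$, put $O_{\sigma,f}=B_{\sigma,f}^*B_{\sigma,f}$.

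Let $\mathcal C$ be a set of sites containing $\sigma\cup R^0$. Define $K(\mathcal C)$ to be the common kernel of the terms inside $\mathcal C$ that do *not* contain $\sigma$. A vector $\psi\in K(\mathcal C)$ is killed by $\Phi_\tau$ for every face $\tau\subseteq\mathcal C\setminus R^0$ with $|\tau|\le j$ and $\tau\neq\sigma$. Therefore
$$h_f(\psi)=O_{\sigma,f}(\Phi_\sigma\psi)\qquad\text{whenever }\sigma\subseteq f\subseteq\mathcal C\setminus R^0. \tag{3}$$

### 4.2 Sunflowers

A *sunflower* is a list of terms $f_1,\dots,f_r$, disjoint from $R$, that contain a face $\sigma$ of size $j$ and have disjoint *petals* $f_l\setminus\sigma$. Given a sunflower, let $K=K(R\cup f_1\cup\dots\cup f_r)$, and let $\Pi$ be the orthogonal projector onto $\Phi_\sigma K$.

**Lemma 4.1.** *There are local operators $B'_\tau$ such that*
$$(I-\Pi)\Phi_\sigma=\sum_\tau B'_\tau G_\tau^{1/2},$$
*where $\tau$ ranges over the faces inside $f_1\cup\dots\cup f_r$ with $|\tau|\le j$ and $\tau\ne\sigma$.*

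*Proof.* The left side vanishes on $K$. By Fact 2.1, it suffices to show that a vector $\psi$ killed by all these $G_\tau$ lies in $K$.

Take a term $g\not\supseteq\sigma$ inside $R\cup f_1\cup\dots\cup f_r$. Choose $N_0$ sites of $R\setminus g$ in each part. Let $g'$ be a term formed from these sites and those of $g$, with $|g'\cap g|\le j$. Then $h_{g'}$ is a summand of $G_\tau$ for $\tau=g'\setminus R$. Since $\tau\subseteq g\cap g'$, we have $|\tau|\le j$ and $\tau\ne\sigma$. So $h_{g'}\psi=0$ for all such $g'$, and (1) gives $h_g\psi=0$. ∎

Lemma 4.1 will turn everything outside the range of $\Pi$ into off-diagonal blocks. On the range of $\Pi$, we need the petals to behave alike.

**Definition 4.2.** The *sunflower law* with parameters $(N,r,\gamma)$ holds if, for each type of size $j$, there is a Hermitian operator $\bar O_\sigma$ on $\sigma\cup R$ such that every sunflower with $r$ petals satisfies
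$$\Big\|\Pi\sum_{l=1}^r x_l\,(O_{\sigma,f_l}-\bar O_\sigma)\,\Pi\Big\|\le\gamma r\max_l|x_l|\qquad\text{for all }x\in\mathbb R^r .$$

### 4.3 Either a Dial or the Sunflower Law

Fix a face $\sigma$ of type $T$, with $|T|=j$. Let $\mathcal C_p$ consist of $\sigma$, $R^0$, and $p$ further columns, and set $\Xi_p=\Phi_\sigma K(\mathcal C_p)$. Let $W$ be the state space of $\sigma\cup R^0$, and write $O$ for $O_{\sigma,f}$ viewed as an operator on $W\otimes V^{\otimes([k]\setminus T)}$.

Since $\Phi_\sigma$ acts only on $W$, the spaces $\Xi_p$ have two properties. First, $\Xi_p$ is invariant under permutations of the further sites within each part. Second, if a state is supported on $\Xi_{p'}$, then tracing out $p'-p$ further sites from each part leaves a state supported on $\Xi_p$.

A *certificate* consists of a type $T$ of size $j$, a part $i\notin T$, and unit vectors $\xi\in W$ and $y_1,\dots,y_k,y'\in V$ satisfying two conditions:

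- For every $p$,
$$\xi\otimes\big(y_i^{\otimes p}\otimes y'^{\otimes p}\big)\otimes\bigotimes_{l\ne i}y_l^{\otimes2p}\in\Xi_{2p}. \tag{4}$$
- The expectation of $O$ on $\xi\otimes\bigotimes_{l\notin T}y_l$ changes when $y_i$ is replaced by $y'$.

**Lemma 4.3.** *If there is a certificate, then $M$ has a dial of order $j+1$. If there is none, then for every $\gamma>0$ the sunflower law holds with parameters $(N,r,\gamma)$ for some $N$ and $r$.*

*Proof.* Given a certificate, take $p=n$ and write the vector in (4) as $\Phi_\sigma\psi$ with $\psi\in K(\mathcal C_{2p})$. Terms not containing $\sigma$ have energy zero in $\psi$. By (3), a term containing $\sigma$ and avoiding $R^0$ has one of two fixed distinct energies, according to whether its $i$th site carries $y_i$ or $y'$. Keep $n$ sites outside $R^0$ in each part, including those of $\sigma$, and trace out the rest. The choice of sites in part $i$ realizes any set $Z$, so this is a dial.

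Now suppose there is no certificate, and fix $T$. In $\mathcal C_{2p}$, each further column determines a petal. Let $O_1,\dots,O_p$ and $O_1',\dots,O_p'$ be the copies of $O$ for these $2p$ petals. We claim that
$$\max_{\phi\in\Xi_{2p},\ \|\phi\|\le1}\ \Big|\frac1p\sum_{b=1}^p(O_b-O_b')(\phi)\Big|\longrightarrow0\qquad(p\to\infty). \tag{5}$$

Suppose not. Pair the columns of $O_b$ and $O_b'$, and average a maximizing state over permutations of the $p$ pairs. A diagonal subsequence gives a family $\varrho_p$ as in Fact 2.4, with $E=V^{\otimes2k}$. Each $\varrho_p$ is supported on $\Xi_{2p}$, and $(O_1-O_1')(\varrho_1)\ne0$.

By positivity, $\mu$-almost every $\chi\otimes\kappa^{\otimes p}$ is supported on $\Xi_{2p}$ for all $p$. Choose such a pair $(\chi,\kappa)$, and a unit vector $\xi$ in the support of $\chi$, with
$$(O_1-O_1')(\xi\xi^*\otimes\kappa)\ne0 .$$

The state $\kappa$ has two one-site marginals in each part $l$. Let $U_l$ be the span of their supports. Take $kp$ copies of $\kappa$ and keep just one site from each, with $p$ sites kept in each part. The result is a product of one-site marginals, and together with $\xi$ it is supported on $\Xi_p$. Each kept site can be either of the two in its part. Taking the span over these choices gives
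$$\xi\otimes\bigotimes_{l=1}^kU_l^{\otimes p}\subseteq\Xi_p\qquad\text{for all }p .$$

The two petal marginals of $\kappa$ are supported on $\bigotimes_{l\notin T}U_l$, and they give the operator $\langle\xi|O|\xi\rangle$ different expectations. Its compression to that space is therefore non-scalar. The observation after Definition 3.1 gives $y_l\in U_l$ for $l\notin T$, and $y'\in U_i$. Choosing any unit $y_l\in U_l$ for $l\in T$ completes a certificate. This contradiction proves (5).

Choose $p$ so that the maximum in (5) is at most $\gamma/4$ for every $T$, and let $N=N_0+2p$. Let $\bar O_\sigma$ be the average of the copies of $O$ for columns $N_0+1,\dots,N_0+p$ of $R$. Any $p$ petals of a sunflower can be completed to columns using sites from the last $p$ columns of $R$. This gives a copy of $\mathcal C_{2p}$, to which (5) applies.

Averaging over subsets of size $p$, every $J\subseteq[r]$ with $|J|\ge p$ satisfies
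$$\Big\|\Pi\sum_{l\in J}(O_{\sigma,f_l}-\bar O_\sigma)\Pi\Big\|\le\gamma r/4 .$$
For $|J|<p$ the left side is at most $2p\|O\|$, so the same bound holds once $r$ is large. A sign vector is a difference of two indicator vectors, and convexity extends the bound to $[-1,1]^r$. ∎

## 5 Random Signs with Operator Coefficients

The next lemma allows coefficients of exponential dimension, but asks only for logarithmic degrees.

**Lemma 5.1.** *For all $k,d,b$ there is $C$ such that the following holds whenever $0<\theta\le1/C$ and $L\ge\theta^{-6}\log n$.*

*Let $(u_a,v_a)$ be independent random edges between two sets of size at most $n^k$, and let $A=\sum_a|u_a\rangle\langle v_a|$. Suppose that, for some $D_1,D_2\ge L$, the matrix $\mathbb EA$ has row sums at most $D_1$, column sums at most $D_2$, and entries at most $D_1D_2/(Ln)$.*

*Then, with probability at least $1-n^{-b}$, the edges have the following property. For every choice of contractions $Y_a$ on a space of dimension at most $d^{kn}$, independent uniform signs $\zeta_a$ satisfy*
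$$\Pr_\zeta\Big[\Big\|\sum_a\zeta_a\,|u_a\rangle\langle v_a|\otimes Y_a\Big\|>C\theta\sqrt{D_1D_2}\Big]\le e^{-n}.$$

*Proof.* Put $D=\sqrt{D_1D_2}$, so that $\max(D_1,D_2)\le D^2/L$. By the Chernoff bound and Fact 2.2, with probability at least $1-n^{-b}$ the left degrees are at most $2D_1$, the right degrees are at most $2D_2$, and $\|A-\mathbb EA\|=O(\theta D)$. Fix such edges. We repeatedly use that a nonnegative matrix has norm at most the geometric mean of its largest row and column sums. In particular, $\|A\|\le2D$.

Set $t^2=8n\ln(1/\theta)$ and $\ell=\lceil t^2/\theta^2\rceil\le9n/\theta^3$.

*Small sets of edges.* Let $J$ be a set of at most $\ell$ edges, with adjacency matrix $A_J$. Call a left vertex heavy if its degree in $J$ exceeds $\theta^2D_1$, and a right vertex heavy if its degree in $J$ exceeds $\theta^2D_2$. The edges of $J$ with an endpoint that is not heavy contribute norm $O(\theta D)$.

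The remaining edges lie in a submatrix of $A$ with at most $\ell/(\theta^2D_1)$ rows and $\ell/(\theta^2D_2)$ columns. Its norm is at most
$$\|A-\mathbb EA\|+\frac{D^2}{Ln}\cdot\frac{\ell}{\theta^2D}=O(\theta D).$$
Hence $\|A_J\|=O(\theta D)$ for every such $J$.

*The scalar matrix.* Let $X_0(\zeta)=\sum_a\zeta_a|u_a\rangle\langle v_a|$. By Fact 2.2, $\|X_0\|=O(\theta D)$ on a set $\mathcal A$ of measure at least $1/2$. Suppose $\zeta$ has the property in Fact 2.3, and choose real unit vectors with $\langle x,X_0(\zeta)y\rangle=\|X_0(\zeta)\|$.

The numbers $|x_{u_a}y_{v_a}|$ sum to at most $2D$. Let $J$ index the $\ell$ largest of them, and let $\alpha$ be the vector of these numbers with the entries in $J$ set to zero. The entries of $\alpha$ are at most $2D/\ell$, so $\|\alpha\|_2\le2D/\sqrt\ell$. For the corresponding $\zeta'\in\mathcal A$,
$$\|X_0(\zeta)\|\le\|X_0(\zeta')\|+2\|A_J\|+2t\|\alpha\|_2=O(\theta D).$$
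This fails with probability at most $2\theta^{2n}$, and $\|X_0\|\le2D$ always. Therefore $\mathbb E\|X_0\|^{2n}\le(O(\theta D))^{2n}$.

*Operator coefficients.* Let $X$ be the matrix in the statement, and expand $\mathbb E\operatorname{tr}(XX^*)^n$. Each summand is the corresponding summand for $X_0$, which is nonnegative, times the trace of a product of contractions. Hence
$$\mathbb E\|X\|^{2n}\le d^{kn}\,\mathbb E\operatorname{tr}(X_0X_0^*)^n\le d^{kn}n^k\,\mathbb E\|X_0\|^{2n}\le(O(\theta D))^{2n}.$$
Markov's inequality completes the proof. ∎

## 6 Sparsifying by Uniform Sampling

### 6.1 Covers

Suppose that (1) holds for some $1\le j\le k-1$, and that the sunflower law holds with parameters $(N,r,\gamma)$, where $0\le\gamma\le1$. In this section, $C$ denotes constants that may depend on all of these data, but not on $n$ or on the instance. We take $n$ sufficiently large. The symbol $\mathbb E_R$ denotes the average over all reservoirs with $N$ columns.

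**Definition 6.1.** Let $0<\beta\le1$. A *$(\beta,\lambda)$-cover* of a $k$-partite instance $w$ is a family of numbers $c_f^R\ge0$ such that:

1. $c_f^R=0$ if $f$ meets $R$, and $c_f^R\le w_g/\beta$ for every term $g\subseteq f\cup R$;
2. $\bar c_f:=\mathbb E_Rc_f^R\le w_f$;
3. $\mathbb E_R\sum_fc_f^R\sum_{g\subseteq f\cup R^0}h_g\preceq\lambda H_w$.

The complete instance has the *uniform cover*, in which $c_f^R=(1-N/n)^{-k}$ whenever $f$ avoids $R$. It has $\bar c\equiv1$ and $\beta=1/2$, and by symmetry $\lambda=(N_0+1)^k$.

**Proposition 6.2.** *Let $f_1,\dots,f_m$ be independent random terms, and put $q=m/n^k$ and $L=m/n^j$. Suppose $1/n\le\theta\le1/C$ and $L\ge\theta^{-6}\log n$. Assume either*

- *(a) $w$ is the complete instance with the uniform cover; or*
- *(b) $j=k-1$, $L\le\theta n$, and $c$ is any $(\beta,\lambda)$-cover of $w$.*

*Then, with probability at least $1-1/n$,*
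$$\pm\Big(\frac1q\sum_{a=1}^m\bar c_{f_a}h_{f_a}-H_{\bar c}\Big)\preceq\Big(8\gamma\lambda+\frac{C\theta}\beta\Big)H_w .$$

The term $8\gamma\lambda$ contains no constant depending on $N$ or $r$. This allows us to choose $\gamma$ first and $\theta$ afterwards.

### 6.2 A Fixed Reservoir

Fix $R$ and abbreviate $c_f^R$ to $c_f$. For a face $\tau$ avoiding $R$, let
$$\omega_\tau=\beta^{-1}\min\{w_g:\tau\subseteq g\subseteq\tau\cup R\}.$$
For faces meeting $R$, take $\omega_\tau$, $\Phi_\tau$, and $G_\tau$ to be zero in this section. Then $c_f\le\omega_\tau$ whenever $\tau\subseteq f$. Define
$$\mathcal D_R=\sum_{|\tau|\le j}n^{k-|\tau|}\,\omega_\tau G_\tau .$$

**Lemma 6.3.** *Assume the hypotheses of Proposition 6.2, and let $\zeta_a$ be independent uniform signs. With probability at least $1-n^{-kN-k-3}$,*
$$\pm\sum_a\zeta_ac_{f_a}h_{f_a}\preceq4\gamma q\sum_fc_f\sum_{g\subseteq f\cup R^0}h_g+C\theta q\,\mathcal D_R .$$

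*Proof.* Each event below fails with probability at most $n^{-b}$, where the constant $b$ can be made as large as needed by enlarging $C$. We take a union bound over all of them. Call a quadratic form *negligible* if its absolute value at every $\psi$ is at most $C\theta q\,\mathcal D_R(\psi)$. Expand each $h_{f_a}$ with $c_{f_a}>0$ by (2), and sort the summands by the types $T,T'$ of $\tau,\tau'$.

**Step 1: pairs with $|T\cap T'|<j$.** Consider the edges $(\tau_a,\tau_a')=((f_a)_T,(f_a)_{T'})$, and put
$$D_1=2qn^{k-|T|},\qquad D_2=2qn^{k-|T'|}.$$
Both are at least $L$. The expected adjacency matrix has row sums at most $D_1$, column sums at most $D_2$, and entries at most
$$2qn^{k-|T\cup T'|}\le D_1D_2/(Ln). \tag{6}$$
So Lemma 5.1 applies.

Let $Y_a$ be operators, chosen independently of the signs, with $\|Y_a\|\le C\sqrt{\omega_{\tau_a}\omega_{\tau_a'}}$. Normalize them to contractions, and test the resulting block matrix against the vectors $x=(\sqrt{\omega_\tau}\,\Phi_\tau\psi)_\tau$ and $y=(\sqrt{\omega_{\tau'}}\,\Phi_{\tau'}\psi)_{\tau'}$. For all $\psi$ simultaneously,
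$$\Big|\sum_a\zeta_a\langle\Phi_{\tau_a}\psi,\,Y_a\Phi_{\tau_a'}\psi\rangle\Big|\le C\theta\big(D_1\|x\|^2+D_2\|y\|^2\big)\le C\theta q\,\mathcal D_R(\psi). \tag{7}$$
The same bound holds with $G_{\tau'}^{1/2}$ in place of $\Phi_{\tau'}$. Taking $Y_a=c_{f_a}B_{\tau_a,f_a}^*B_{\tau_a',f_a}$ shows that these pairs of types are negligible.

It remains to treat $T=T'$ with $|T|=j$. Fix $T$ and write $\sigma_a=(f_a)_T$. The contribution is
$$\sum_a\zeta_ac_{f_a}\Phi_{\sigma_a}O_{\sigma_a,f_a}\Phi_{\sigma_a}.$$

**Step 2: centering.** The *link* of $\sigma$ is the set of draws $a$ with $\sigma_a=\sigma$. By the scalar Chernoff and Hoeffding bounds, every link has at most $2L$ draws, and
$$\sum_{a:\sigma_a=\sigma}c_{f_a}\le2q\sum_{f\supseteq\sigma}c_f+C\omega_\sigma\log n,\qquad\Big|\sum_{a:\sigma_a=\sigma}\zeta_ac_{f_a}\Big|\le C\theta L\omega_\sigma. \tag{8}$$
Also $L\sum_\sigma\omega_\sigma\Phi_\sigma^2\preceq q\mathcal D_R$. So replacing $O_{\sigma_a,f_a}$ by $O_{\sigma_a,f_a}-\bar O_{\sigma_a}$ makes a negligible change. For the same reason, we may discard from each link any draws whose coefficients $c_{f_a}$ sum to at most $C\theta L\omega_\sigma$.

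**Step 3: forming sunflowers.** In case (a), condition on all the $\sigma_a$ and cut each link into blocks of $r$ consecutive draws. The coordinates outside $T$ remain independent and uniform. For $\sigma$ avoiding $R$, the blocks fail to be sunflowers independently, each with probability at most $C/n$. Discard these blocks and the incomplete final block. This removes at most $C\theta L$ draws per link. Links with $\sigma$ meeting $R$ contribute zero.

In case (b), distinct terms containing $\sigma$ automatically have disjoint petals. Given the earlier draws in its link, a draw repeats one of them with probability at most $2L/n\le2\theta$. So there are at most $C\theta L$ repetitions per link. Discard them, along with all draws with $c_{f_a}=0$. Sort the rest by the dyadic range of $c_{f_a}/\omega_\sigma$, and form groups of $r$ within each range. The leftover coefficients sum to at most $2r\omega_\sigma$, and we discard these draws too.

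In both cases, the remaining draws are partitioned into sunflowers $\Gamma$. Within each sunflower, the coefficients differ by a factor of at most $2$.

**Step 4: the contribution of the sunflowers.** Put $Y_\Gamma=\sum_{a\in\Gamma}\zeta_ac_{f_a}(O_{\sigma,f_a}-\bar O_\sigma)$. Using the projector $\Pi$ of $\Gamma$, write
$$\Phi_\sigma Y_\Gamma\Phi_\sigma=\Phi_\sigma\Pi Y_\Gamma\Pi\Phi_\sigma+\Phi_\sigma Y_\Gamma(I-\Pi)\Phi_\sigma+\big(\Phi_\sigma\Pi Y_\Gamma(I-\Pi)\Phi_\sigma\big)^*. \tag{9}$$
The sunflower law gives $\|\Pi Y_\Gamma\Pi\|\le2\gamma\sum_{a\in\Gamma}c_{f_a}$. By (8), the first summands of (9), over all $\Gamma$ and all $T$, are bounded by a negligible form plus
$$4\gamma q\sum_fc_f\sum_{\sigma\subseteq f,\,|\sigma|=j}\Phi_\sigma^2\ \preceq\ 4\gamma q\sum_fc_f\sum_{g\subseteq f\cup R^0}h_g .$$

Expand the other two summands by Lemma 4.1. Up to adjoints, they become sums of operators $\Phi_\sigma Y\,G_\tau^{1/2}$, where $Y$ is $Y_\Gamma B'_\tau$ or $\Pi Y_\Gamma B'_\tau$. These satisfy $\|Y\|\le C\sqrt{\omega_\sigma\omega_\tau}$. In case (a), this holds because $\omega_\sigma=\omega_\tau=2$. In case (b), it holds because $\tau$ lies in a single member of $\Gamma$, and the coefficients in $\Gamma$ are comparable.

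Condition on the draws, and on the signs up to one overall flip per sunflower. Since $Y_\Gamma$ is linear in the signs, each sunflower now carries an independent uniform sign. Sort the faces $\tau$ by their type $T'$ and by which petal supplies each site outside $\sigma$. There are boundedly many such patterns. Each has $|T\cap T'|<j$, because $\tau\ne\sigma$. We check that (7) holds for the edges $(\sigma,\tau)$ of each pattern.

In case (b), these edges are a subset of those in Step 1. We give the other edges zero coefficients.

In case (a), every complete block defines one such edge, and discarded blocks get zero coefficients. Given the $\sigma_a$, these edges are independent. The face $\tau$ agrees with $\sigma$ on $T\cap T'$ and is uniform on $T'\setminus T$. The expected adjacency matrix therefore has row sums at most $2L=D_1$, column sums at most $D_2$, and entries at most $2Ln^{-|T'\setminus T|}$. The last quantity is the left side of (6), so Lemma 5.1 applies again.

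Thus the last two summands of (9) are negligible in total. ∎

*Proof of Proposition 6.2.* For $\tau\subseteq g$, a random reservoir contains $g\setminus\tau$ with probability $(N/n)^{k-|\tau|}$. Hence
$$\mathbb E_R\mathcal D_R\preceq\beta^{-1}(N+1)^kH_w .$$
There are at most $n^{kN}$ reservoirs. Apply Lemma 6.3 to all of them and average. With probability at least $1-n^{-k-3}$,
$$\pm\frac1q\sum_a\zeta_a\bar c_{f_a}h_{f_a}\preceq\eta H_w,\qquad\eta=4\gamma\lambda+C\theta/\beta. \tag{10}$$

Let $X$ be the error in the proposition, and let $X'$ be an independent copy. Define $\|X\|_w=\inf\{u\ge0:\pm X\preceq uH_w\}$, a norm on the Hermitian operators supported on the range of $H_w$. The difference $X-X'$ is distributed as a difference of two sums of the form (10). So $\|X-X'\|_w\le2\eta$ except with probability $2n^{-k-3}$.

Since $\bar c\le w$, we always have $\|X-X'\|_w\le m/q=n^k$. Since $\mathbb EX'=0$, Jensen's inequality gives
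$$\mathbb E(\|X\|_w-2\eta)_+\le\mathbb E(\|X-X'\|_w-2\eta)_+\le2n^{-3}.$$
By Markov's inequality, $\|X\|_w\le2\eta+1/n$ with probability at least $1-1/n$. Finally, $1/n\le\theta/\beta$. ∎

### 6.3 Complete and Random Instances

*Proof of Theorem 1.3, parts 1–3.* If $s=k$, part 1 follows from the scalar Chernoff bound for the number of times each term is drawn. Otherwise take $j=s$. There is no spike or dial of order $j+1$, so Lemma 4.3 gives the sunflower law with $\gamma=\varepsilon/(16(N_0+1)^k)$. Apply Proposition 6.2(a) with $\theta$ a sufficiently small constant.

Part 2 is Lemma 3.2 with $\Delta=n^{k-s}$.

For part 3, the Chernoff bound gives $\Delta=O(m/n^s+\log n)$ with high probability, and Lemma 3.2 gives the lower bound. For the upper bound, let $m_0=O(n^s\log n)$ be the threshold in part 1 for accuracy $\varepsilon/3$. If $m\ge m_0$, then both the first $m_0$ draws and all $m$ draws approximate the complete instance. After rescaling, the former is an $\varepsilon$-sparsifier of the latter. ∎

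## 7 Extension to Arbitrary Weighted Instances

The *class* of a term of positive weight is $\lfloor\log_2w_f\rfloor$. Call a $k$-partite instance *separated* if weights in different classes differ by a factor of at least $n^k$.

**Lemma 7.1.** *Let $w$ be separated and let $1/n\le\beta\le1$. In time $n^{O(kN)}$, one can find a $(\beta,3(N_0+1)^k)$-cover in which $\bar c_f=w_f$ for all but $O_{k,N}(\beta^{1/(N+1)^k}n^k)$ terms.*

*Proof.* A *box* is a set $Q=Q_1\times\dots\times Q_k\subseteq\operatorname{supp}w$ with every $|Q_i|=N+1$. Let $\operatorname{low}(Q)$ consist of the terms of $Q$ whose class is lowest in $Q$. We assign masses $\nu_Q\ge0$ to the boxes, and write
$$u_f=\sum_{Q:\ f\in\operatorname{low}(Q)}\nu_Q .$$
Process the boxes in any order. Raise each $\nu_Q$ as far as possible, subject to
$$\nu_Q\le\frac1{2\beta}\binom nN^{-k}\qquad\text{and}\qquad u_f\le1\ \text{ for all }f .$$
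If $f$ avoids $R$ and $f\cup R$ spans a box $Q$ with $f\in\operatorname{low}(Q)$, set $c_f^R=\binom nN^k\nu_Qw_f$. Otherwise set $c_f^R=0$.

*The cover conditions.* We have $\bar c_f=u_fw_f\le w_f$. Also $c_f^R\le w_f/(2\beta)\le w_g/\beta$ for every $g\in Q$.

For condition 3, let $\pi_Q(f,g)$ be the probability that $g\subseteq f\cup R^0$, given that $f\cup R$ spans $Q$. Computing one coordinate at a time gives
$$\sum_{f\in Q}\pi_Q(f,g)=\Big(1+N\cdot\frac{N_0}N\Big)^k=(N_0+1)^k .$$
The coefficient of $h_g$ in condition 3 is
$$\sum_{Q\ni g}\nu_Q\sum_{f\in\operatorname{low}(Q)}w_f\,\pi_Q(f,g).$$
Boxes with $g\in\operatorname{low}(Q)$ contribute at most $2(N_0+1)^ku_gw_g$. In every other box, $w_f\le w_g/n^k$ for all $f\in\operatorname{low}(Q)$. These boxes contribute at most $\sum_fu_fw_g/n^k\le w_g$. This proves condition 3.

*The uncovered terms.* Let $U=\{f\in\operatorname{supp}w:u_f<1\}$, and write $|U|=\rho n^k$. Every box inside $U$ received the maximum allowed mass. Since $\sum_Q\nu_Q\le\sum_fu_f\le n^k$, there are at most $2\beta n^{k(N+1)}$ such boxes.

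Now choose $N+1$ sites independently and uniformly in each part. Applying Jensen's inequality once per part, as in the proof of Erdős's box theorem [Erd64], shows that all the terms they span lie in $U$ with probability at least $\rho^{(N+1)^k}$. The probability that some site is repeated is $O(1/n)$. Hence $\rho^{(N+1)^k}=O(\beta+1/n)=O(\beta)$. ∎

**Proposition 7.2.** *Suppose that (1) and the sunflower law with parameters $(N,r,\gamma)$ hold for $j=k-1$, where $\gamma\le1$. Then every weighted instance on $n$ sites, not necessarily partite, has a reweighted sub-instance with*
$$O\big(n^{k-1/(17(N+1)^k)}\big)\text{ terms and relative error at most }24(N_0+1)^k\gamma+Cn^{-1/16}.$$
*It can be found with high probability in time $n^{O(kN)}$.*

*Proof.* Assign the sites independently to $k$ parts. A given tuple has its $i$th site in part $i$ for all $i$ with probability $k^{-k}$. So $O(\log n)$ random assignments split the instance into $O(\log n)$ partite pieces, with high probability. Pad each part to size $n$ with idle sites.

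Split each piece further according to the class modulo $\lceil k\log_2n\rceil+1$. This gives $O(\log^2n)$ separated instances. Operator inequalities add, so we may treat them one at a time.

Take $\theta=n^{-1/8}$, $\beta=n^{-1/16}$, and $m=\lfloor n^{k-1/8}\rfloor$. Construct the cover of Lemma 7.1, draw $m$ random terms, and output
$$H_{w-\bar c}+\frac1q\sum_a\bar c_{f_a}h_{f_a}.$$
Proposition 6.2(b) gives the error bound. Each piece retains $m+O(n^{k-1/(16(N+1)^k)})$ terms, and the slack in the stated exponent absorbs the number of pieces. ∎

*Proof of Theorem 1.4.* If $s=k$, apply Theorem 1.3(2) with $\lfloor n/k\rfloor$ sites per part. If $s<k$, there is no spike or dial of order $k$. Lemma 4.3 gives the sunflower law for $j=k-1$ with $\gamma=\varepsilon/(48(N_0+1)^k)$. Proposition 7.2 then applies for all large $n$, and for bounded $n$ we keep every term. ∎

## 8 Interactions on Qubits

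For qubits we verify the sunflower law exactly. The idea of swapping two sites that satisfy a common constraint comes from [BBP26, Section 8].

Fix a part $i$ and two of its sites $v,v'$. Let $S$ swap them, so that $P^-=(I-S)/2$ is their singlet projector. For a face $\tau$ of type $[k]\setminus\{i\}$, let $h'_\tau$ be the partial trace $\operatorname{tr}_iM$ acting on $\tau$.

The vector $P^-\psi$ is a singlet tensored with a vector on the other sites, and a singlet has maximally mixed marginals. Thus $h_{\tau v}(P^-\psi)=\frac12h'_\tau(P^-\psi)$. Since $h_{\tau v'}=Sh_{\tau v}S$, we obtain
$$h_{\tau v}\psi=h_{\tau v'}\psi=0\ \Longrightarrow\ h'_\tau P^-\psi=0\ \Longrightarrow\ h_{\tau v}(\psi)=h_{\tau v'}(\psi). \tag{11}$$

**Lemma 8.1.** *Let $M$ be a nonzero PSD operator on $k\ge1$ qubits that is not a tensor product of rank-one matrices. In a system with two sites per part, a vector killed by all terms other than $e$ is also killed by $h_e$.*

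*Proof.* The statement is a kernel inclusion, so it is unaffected by additional idle sites. We use induction on $k$. If $k=1$, then $M$ is invertible and the claim is trivial.

Let $k\ge2$. Some $\operatorname{tr}_iM$ is not a product of rank-one matrices. Otherwise every one-qubit marginal of $M$ would have rank one, and $M$ would itself be such a product. Write $e=\sigma\cup\{v\}$ with $v$ in part $i$, and let $\psi$ be killed by all other terms.

By (11), $h'_\tau P^-\psi=0$ for all $\tau\ne\sigma$. By induction, $h'_\sigma P^-\psi=0$. By (11) again, $h_e(\psi)=h_{\sigma v'}(\psi)=0$. ∎

*Proof of Theorem 1.2.* Suppose $M$ is exceptional. Let $\sigma$ have type $[k-1]$. In each part $l<k$, put the site of $\sigma$ in the range of $P_l$, and put the other sites in its kernel. Give the sites of part $k$ the two eigenvectors of $M_k$ in any pattern. This is a dial of order $k$, so Theorem 1.4 gives part 1.

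Now suppose $M$ is non-scalar and not exceptional. Then $M$ is not a product of rank-one matrices. By Lemma 8.1, inclusion (1) holds with $j=k-1$ and $N_0=1$. We prove the sunflower law with parameters $(2,1,0)$.

Consider a sunflower with the single term $\sigma\cup\{v\}$, where $v$ lies in part $i$. Let $v'$ be the site of part $i$ in the second column of $R$. We claim that $h_{\sigma v}(\psi)=h_{\sigma v'}(\psi)$ for every $\psi\in K$.

If $\operatorname{tr}_iM$ is a product of rank-one matrices, then $M$ is that product tensored with a matrix on qubit $i$. This matrix is scalar, because $M$ is not exceptional. So $h_{\sigma v}=h_{\sigma v'}$.

Otherwise, consider the faces $\tau\neq\sigma$ of type $[k]\setminus\{i\}$ inside $\sigma\cup R^0$. The definition of $K$ and (11) give $h'_\tau P^-\psi=0$ for all of them. Lemma 8.1, applied to $\operatorname{tr}_iM$, gives $h'_\sigma P^-\psi=0$. The claim now follows from (11).

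Set $\bar O_\sigma=O_{\sigma,\sigma v'}$. By (3), the quadratic form of $O_{\sigma,\sigma v}-\bar O_\sigma$ vanishes on $\Phi_\sigma K$. This is the sunflower law with $\gamma=0$.

Proposition 7.2 now gives $O_M(n^{k-\delta_k})$ terms with error $Cn^{-1/16}$, where $C$ depends only on $M$. If $\varepsilon<Cn^{-1/16}$, then $n^k\le C^2n^{k-1/8}/\varepsilon^2$, and we keep every term. ∎

## 9 Computing the Exponent

*Proof of Theorem 1.3, part 4.* We first translate symmetric states into algebra. Suppose the sites consist of a fixed finite set, with state space $W'$, and several groups of sites, each group lying in one part. Give group $\iota$ a vector $x_\iota$ of $d$ variables, and let $\mathcal S$ be the resulting multigraded polynomial ring. The component of $\mathcal S\otimes W'^*$ of multidegree $(p_\iota)$ is dual to $W'\otimes\bigotimes_\iota\operatorname{Sym}^{p_\iota}V$. Pairing with $\xi\otimes\bigotimes_\iota y_\iota^{\otimes p_\iota}$ is evaluation at $(\xi,y)$.

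Take a family of terms that is invariant under permutations within groups. The annihilator of the symmetric vectors in their common kernel is the corresponding component of an explicit submodule $\mathcal I$. Its generators are the coordinates of the maps
$$(\xi,x)\longmapsto h_g\Big(\xi\otimes\bigotimes_{\iota\text{ met by }g}x_\iota\Big),$$
one map for each kind of term $g$. They do not depend on the sizes of the groups.

*Spikes.* Take $W'$ to be the space of $e$, with one group for the other sites in each part. Witnesses for a spike may be taken symmetric within groups. To see this, start with a pure witness $\psi$ with $dp$ sites per group. Choose a basis string on these sites on which $h_e\psi$ has a nonzero component. In each group, keep $p$ sites that carry the same letter, and contract the others against their letters. Symmetrizing the result preserves both the vanishing constraints and the chosen nonzero component.

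Let $\mathcal I$ come from the terms $f$ with $|f\cap e|<j$. Let $\mathfrak b$ be the ideal generated by the polynomials of multidegree $(1,\dots,1)$. There is no spike of order $j$ exactly when $\mathfrak b^p$ times each row of $M$ lies in $\mathcal I$ for some $p$. This is membership in the saturation $\mathcal I:\mathfrak b^\infty$, which Gröbner bases decide [Eis95]. So we can compute the largest order $t$ of a spike, taking $t=0$ if there is none.

*Dials.* A dial of order $j+1\ge2$ gives a spike of order $j$, by taking $Z=[n]$. So $s\in\{t,t+1\}$. If $t=0$ then $s=1$, and if $t=k$ then $s=k$. Otherwise set $j=t$, find $N_0$ by search, and compute the operators in (2) with algebraic entries.

If a certificate exists, Lemma 4.3 gives $s=t+1$. If none exists, Lemma 4.3 and Proposition 6.2(a) give $\varepsilon_0$-sparsifiers of the complete instance with $O(n^t\log n)$ terms. Lemma 3.2 then forces $s=t$. It remains to decide whether a certificate exists.

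Fix $T$ and $i$. Take $W'=W$, with two groups in part $i$ and one in every other part. Let $\mathcal I$ come from the terms not containing $\sigma$. Compute homogeneous generators of
$$\mathcal P=\{u\in\mathcal S\otimes W^*:u\circ\Phi_\sigma\in\mathcal I\}.$$
Symmetrization commutes with $\Phi_\sigma$, so the components of $\mathcal P$ are the annihilators of the symmetric parts of the spaces $\Xi_{2p}$. Any generator can be raised to a larger multidegree by multiplying it by linear forms that do not vanish at the given unit vectors. Hence (4) holds for all $p$ exactly when every generator vanishes at $(\xi,y_1,\dots,y_k,y')$.

The existence of a certificate is therefore a finite system of real polynomial equations and inequations with algebraic coefficients. This is decidable by Tarski's theorem [Tar51]. ∎

## 10 Conclusion

One integer determines, up to logarithmic factors, the size of sparsifiers for complete and random $k$-partite Hamiltonians. It also decides whether polynomial savings are possible on all instances. We close with three questions.

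**Optimal worst-case savings.** Does every non-exceptional qubit interaction admit sparsifiers with $\widetilde O_\varepsilon(n^{k-1})$ terms? A positive answer would contain the near-linear size bound of [BBKP26].

**Dependence on the accuracy.** Lemma 4.3 uses compactness, so we have no explicit bound on $C(M,\varepsilon)$ in general. Is it polynomial in $1/\varepsilon$? Can $\delta$ in Theorem 1.4 be made independent of $\varepsilon$, as it is for qubits?

**The uniform model.** Theorem 1.3 concerns $k$-partite instances. When terms are drawn from all ordered tuples, even classical sparsifiability can be non-monotone in the number of terms [BGP25]. We do not know the quantum classification in that model.
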